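# Benign Oscillation of Payoffs: Erev–Roth Reinforcement Learning Converges in Almost Every Constant-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two players in a repeated constant-sum game who both follow the reinforcement rule of Erev and Roth: each action is chosen with probability proportional to the payoff it has accumulated. Beggs (2005) proved that the strategies converge when the unique equilibrium is pure or the game is $2\times2$, which left larger mixed equilibria open. We prove almost sure convergence to equilibrium in games of every size, under an explicit determinant condition that holds outside a proper algebraic set of payoff matrices. In contrast, uniqueness of the equilibrium is not enough: in rock–paper–scissors the strategies fail to converge with positive probability. The proof starts from the "benign oscillation" mechanism of Lu, Wu, Yang and Zou (2023), in which the fluctuations of a shared scalar residual add up to a drift. The main new step shows that the payoff cannot stop fluctuating away from equilibrium. It also gives global convergence of Maynard Smith's replicator dynamics in the same games.

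## 1 Introduction

Reinforcement of past payoffs is a standard model of how people learn to play games (Roth and Erev, 1995; Erev and Roth, 1998). A player needs no knowledge of the payoff matrix or of the opponent's moves. Erev and Roth tested the model on games with a unique mixed equilibrium, yet its long-run behavior in such games is poorly understood.

For constant-sum games, Beggs (2005) proved that average payoffs converge to the value. He also proved that the strategies converge if the equilibrium is unique and either it is pure or the game is $2\times2$. To our knowledge, no convergence theorem covers equilibria that mix three or more actions. The answer is not obvious, because the closely related replicator dynamics is recurrent in these games and never settles.

Our starting point comes from neural network training. Lu et al. (2023) consider two weights that are updated multiplicatively through one scalar residual. If the first weight stays bounded, a weighted sum of the residuals must balance. The weights in that sum are correlated with the sign of the residual, so the second weight receives a steady drift for as long as the oscillation lasts.

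Two reinforcement learners have the same structure, with the gap between average payoff and value as the residual. Lu et al. assume that their oscillation persists. Here persistence is what has to be proved. Our conclusion is that

> *in almost every constant-sum game the payoff must oscillate away from equilibrium, and this oscillation moves the players toward equilibrium.*

### 1.1 Outline of the Paper

Section 2 defines the model. Section 3 explains the mechanism with two actions and identifies the obstacle in larger games. Section 4 states the results and works out an example. The appendices contain the proofs.

### 1.2 Our Contributions

**Convergence in games of every size.** Erev–Roth learning converges almost surely, from all positive initial propensities, under an explicit general position condition (Theorem 4.2). Maynard Smith's dynamics converges globally under the same condition (Theorem 4.5).

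**A new argument that forces oscillation.** In general position, the zero-sum replicator dynamics has no moving interior orbit along which the payoff equals the value (Theorem 4.3). The proof reduces a hypothetical orbit to an invariant complex curve and contradicts the residue theorem.

**Division between generic and exceptional games.** In rock–paper–scissors, learning fails to converge with positive probability (Theorem 4.4). An arbitrarily small change in how ties are paid restores almost sure convergence.

### 1.3 Related Works

**Reinforcement learning in games.** The closest work is Beggs (2005). Laslier et al. (2001) and Hopkins and Posch (2005) also analyze the rule by stochastic approximation. Cycling is known for different urn models: a normalized rule in $2\times2$ games (Posch, 1997), and a single urn reinforced through a tournament (Laslier and Laslier, 2017). Logarithmic potentials and supermartingales are standard in this literature.

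**Replicator dynamics.** With an interior equilibrium, the zero-sum replicator dynamics is recurrent (Mertikopoulos et al., 2018), and simulations show chaos (Sato et al., 2002). Maynard Smith (1982) divides each population's growth rates by its mean payoff, which makes the mixed equilibrium of a cyclic $2\times2$ game attracting. Hofbauer and Sigmund (1998, Chapter 11) discuss stability in larger games. The related "win or learn fast" theorem of Bowling and Veloso (2002) also concerns $2\times2$ games. Entropy Lyapunov functions are classical for these equations, and we claim no novelty for them. They decrease only weakly, and our contribution is to determine the orbits on which they stay constant.

**Orbits with a constant observable.** Theorem 4.3 resembles Saari's conjecture in celestial mechanics. Schmah and Stoica (2007) proved a generic version of that conjecture by transversality. Their method needs far more perturbations than a payoff matrix provides. Our strategy of examining an algebraic set at its boundary is in the spirit of Moeckel (2005).

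## 2 Problem Setting

**The game.** The payoff matrices $A,B\in\mathbb R^{n_1\times n_2}$ have positive entries with $A_{ij}+B_{ij}=c$. Let $v$ be the row player's value and let $(p,q)$ be an equilibrium. Put
$$v'=c-v,\qquad M=A-v\mathbf 1\mathbf 1^\top .$$
For mixed strategies $x,y$ define
$$r=x^\top My,\qquad \ell_1=p^\top My\ge0,\qquad \ell_2=-x^\top Mq\ge 0 .$$
For a nonnegative vector, $|\cdot|$ denotes the sum of its entries.

**The learning rule.** The players hold propensity vectors $U_t,W_t$, where $U_0,W_0$ are fixed and positive. Their strategies are $x_t=U_t/|U_t|$ and $y_t=W_t/|W_t|$. In each round they independently draw $i\sim x_t$ and $j\sim y_t$. Then $A_{ij}$ is added to the $i$-th entry of $U_t$, and $B_{ij}$ to the $j$-th entry of $W_t$. We write $\mathcal F_t$ for the history of the first $t$ rounds.

**The mean dynamics.** Let $T_t=t+(|U_0|+|W_0|)/c$ and $z_t=(u_t,w_t)=(U_t,W_t)/T_t$. For a state $z=(u,w)$ write
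$$a=|u|,\quad b=|w|,\quad x=u/a,\quad y=w/b,\quad g=a-v .$$
Since $a+b=c$, we also have $g=v'-b$. The rule becomes
$$z_{t+1}=z_t+\frac{F(z_t)+\eta_{t+1}}{T_{t+1}},\tag{2.1}$$
where the $\eta_t$ are bounded martingale differences. The components of $F$ are $x_i(Ay)_i-u_i$ and $y_j(B^\top x)_j-w_j$. Thus $\dot z=F(z)$ reads
$$\dot u_i=u_i\Big(\frac{(Mw)_i}{ab}-\frac ga\Big),\qquad \dot w_j=w_j\Big(-\frac{(M^\top u)_j}{ab}+\frac gb\Big).\tag{2.2}$$
Summing the first equation over $i$ gives
$$\dot g=r-g.\tag{2.3}$$

## 3 Understand the Oscillation: Two-Action Case

Consider a $2\times2$ game with a unique, completely mixed equilibrium. Convergence is known here, and the case shows which part of the argument extends.

**Theoretical motivations: the fluctuations accumulate.** Measure the players' progress by $S_1=\sum_i p_i\log u_i$ and $S_2=\sum_jq_j\log w_j$. Because $p^\top M=0$ and $Mq=0$, both are driven by the single residual $g$:
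$$\dot S_1=-\frac{g}{v+g},\qquad \dot S_2=\frac{g}{v'-g}.$$

Now apply the balancing argument of Lu et al. (2023, Section 3). Suppose that $S_1$ returns to its initial value. Then the positive and negative excursions of $g$ balance under the weight $1/(v+g)$. This weight is smaller when $g>0$, so the positive excursions have the larger total area. The equation for $S_2$ gives them the larger weight, so $S_2$ has increased. In exact form,
$$v\dot S_1+v'\dot S_2=\frac{c\,g^2}{ab}.\tag{3.1}$$

**Outcome of oscillation.** Both $S_1$ and $S_2$ are bounded above. Every limiting orbit therefore has $g\equiv0$, and hence $r\equiv0$ by (2.3).

With two actions, $r$ is a nonzero multiple of $(x_1-p_1)(y_1-q_1)$. Orbits are analytic, so one factor vanishes identically. That player's strategy is then at rest, which forces the opponent to be at equilibrium as well.

**The obstacle in larger games.** Identity (3.1) holds for a completely mixed equilibrium of any size. However, $r$ no longer factors, and the quadric $r=0$ can contain moving orbits. In rock–paper–scissors it contains all the closed orbits with $u=w$. Along them the strategies oscillate, the payoff is constant, and (3.1) gives no progress. We must decide when such orbits exist and whether they can trap the random process.

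## 4 Main Theory

### 4.1 Key Conditions and Assumptions

We use three facts from Bohnenblust, Karlin and Shapley (1950):

- Games with a unique equilibrium form an open dense set.
- In such a game the supports of $p$ and $q$ have the same size $k$.
- In such a game every action outside a player's support does strictly worse than the value against the opponent's equilibrium strategy.

Let $N$ be the $k\times k$ block of $M$ on the two supports. Restricting $p,q$ to their supports, we have $p^\top N=0$ and $Nq=0$. Define
$$\widehat N=\begin{pmatrix}N&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}.$$

**Assumption 4.1 (General position).** *The equilibrium is unique. Every square submatrix of $\widehat N$ is nonsingular, apart from $N$ itself and the corner entry $0$.*

The two excluded submatrices are singular by construction. The assumption holds outside a proper algebraic set of matrices $A$ (Lemma A.1), and hence for almost every game. For $k\le2$ it follows from uniqueness, so it covers the previously known cases.

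### 4.2 Main Theoretical Results

**Theorem 4.2 (Convergence of reinforcement learning).** *Under Assumption 4.1, for all positive initial propensities, $(x_t,y_t)\to(p,q)$ almost surely.*

The proof is in Appendix C. It rests on the following result, proved in Appendix B.

**Theorem 4.3 (The payoff must oscillate).** *Under Assumption 4.1, let $x(t),y(t)\in(0,\infty)^k$ solve*
$$\dot x_i=x_i(Ny)_i,\qquad \dot y_j=-y_j(N^\top x)_j\tag{4.1}$$
*on an open interval, with $x^\top Ny\equiv0$. Then $x$ is a multiple of $p$ and $y$ is a multiple of $q$.*

**The exceptional regime.** Assumption 4.1 cannot be weakened to uniqueness. Appendix D proves the following.

**Theorem 4.4 (Failure in rock–paper–scissors).** *Let $0<\lambda<1$, $A=\mathbf 1\mathbf 1^\top+M$ and $B=\mathbf 1\mathbf 1^\top-M$, where*
$$M=\lambda\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
*For all positive initial propensities, with positive probability $(x_t,y_t)$ has no limit.*

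**Speeds that depend on the current payoff.** The same mechanism applies to
$$\dot x_i=\phi(r)\,x_i\big((My)_i-r\big),\qquad \dot y_j=\psi(r)\,y_j\big(r-(M^\top x)_j\big),\tag{4.2}$$
where $x,y$ are mixed strategies and $\phi,\psi$ are positive Lipschitz functions on the range of $r$. Constant speeds give the replicator dynamics. Maynard Smith's dynamics has $\phi=1/(v+r)$ and $\psi=1/(v'-r)$.

**Theorem 4.5 (Maynard Smith's dynamics).** *Suppose that Assumption 4.1 holds and $\phi/\psi$ is strictly decreasing. Then $(p,q)$ is Lyapunov stable for (4.2) and attracts every orbit that starts with full support.*

### 4.3 A Worked Example

For $k=3$, uniqueness makes the adjugate of $N$ a nonzero multiple of $qp^\top$ (Lemma A.1). This takes care of the $2\times2$ minors of $N$, the $3\times3$ minors with one border, and $\det\widehat N$. The rest of Assumption 4.1 says that, on the supports:

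1. no payoff equals the value;
2. no row or column contains two equal payoffs;
3. $A_{ij}+A_{i'j'}\ne A_{ij'}+A_{i'j}$ whenever $i\ne i'$ and $j\ne j'$.

Consider a constant-sum rock–paper–scissors game in which the row player receives $h_+>h_0>h_-$ for a win, a tie and a loss. The unique equilibrium is uniform. The three conditions hold exactly when $2h_0\ne h_++h_-$.

For instance, let the players split $4$ units, with $3$ going to the winner. If ties are split evenly, learning fails with positive probability, by Theorem 4.4 after rescaling. If ties are split as $(2+\epsilon,2-\epsilon)$ with $0<|\epsilon|<1$, it converges almost surely.

## 5 Conclusions

Erev–Roth learning converges in almost every constant-sum game, although not in every game with a unique equilibrium. Payoff fluctuations create a drift toward equilibrium, and general position prevents them from stopping anywhere else. We have not classified the games that violate Assumption 4.1, and we give no rate of convergence.

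## Appendix A. Preliminary Lemmas

**Lemma A.1 (Genericity).** *If the equilibrium is unique, then $\operatorname{adj}N$ is a nonzero multiple of $qp^\top$, and Assumption 4.1 holds when $k\le2$. The matrices $A$ that violate Assumption 4.1 lie in a proper algebraic set.*

*Proof.* Suppose the left kernel of $N$ had dimension at least two. It would contain a nonzero vector with zero sum. Adding a small multiple of it to $p$ would give another optimal strategy, because the inequalities off the support are strict. So $N$ has rank $k-1$, which gives the form of the adjugate.

For $k=1$ the assumption is immediate. For $k=2$, $N$ is a nonzero multiple of $(p_2,-p_1)^\top(q_2,-q_1)$. Its checkerboard sign pattern makes all the required minors nonzero.

Games with several equilibria form a nowhere dense semialgebraic set, which lies in a proper algebraic set. For the other games, fix the supports and let $A'$ be the corresponding block of $A$. A minor of $\widehat N$ that uses a border is unchanged when $N$ is replaced by $A'$. Apart from the corner, it is a nonzero polynomial in $A'$.

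For the remaining minors put $\Sigma(S)=\mathbf 1^\top(\operatorname{adj}S)\mathbf 1$, so that $\det(S-v\mathbf 1\mathbf 1^\top)=\det S-v\Sigma(S)$. This expression vanishes for $S=A'$. If it also vanishes for a submatrix $A''$ of size $s<k$, then
$$\det A''\,\Sigma(A')-\det A'\,\Sigma(A'')=0 .$$
This polynomial is not identically zero. Permute rows and columns so that $A''$ is principal, and take $A'$ to be the identity. The left side is then $k-s$. ∎

Let $\kappa$ be the smallest of $|u_0|$, $|w_0|$ and the entries of $A$ and $B$. Set
$$\mathcal K=\{(u,w)\ge0:\ a+b=c,\ a\ge\kappa,\ b\ge\kappa\}.$$
This compact convex set contains every $z_t$, and $F$ is smooth on it. It is forward invariant under the flow $\Phi_s$ of (2.2).

**Lemma A.2 (Tracking).** *(i) Almost surely, the set $\Lambda$ of limit points of $(z_t)$ is invariant under $\Phi$.*

*(ii) For $t\ge1$ let $\tau_t=\sum_{l=t+1}^{2t}1/T_l$. There is a constant $C$ such that*
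$$\mathbb E\big[\|z_{2t}-\Phi_{\tau_t}(z_t)\|\mid\mathcal F_t\big]\le Ct^{-1/2}.$$

*Proof.* Part (i) is the limit set theorem for bounded stochastic approximations with a Lipschitz field, bounded martingale noise, and steps that are square summable but not summable (Benaïm, 1999, Propositions 4.1 and 4.2, Theorem 5.7).

For (ii), the steps between $t$ and $2t$ sum to at most $1$, and their squares sum to at most $1/t$. The flow, sampled at these steps, satisfies (2.1) without noise up to errors $O(T_l^{-2})$. By Doob's inequality, the largest partial sum of the terms $\eta_l/T_l$ has conditional second moment $O(1/t)$. The discrete Gronwall inequality gives the claim. ∎

## Appendix B. Proof that the Payoff Must Oscillate (Theorem 4.3)

The case $k=1$ is trivial, so let $k\ge2$. Throughout this appendix $x,y\in\mathbb C^k$ and $r=x^\top Ny$. The hypotheses are preserved by $(x,y,N)\mapsto(y,x,-N^\top)$, and "by symmetry" refers to this exchange.

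### B.1 Basic Properties

Let $I,J\subseteq[k]$ be nonempty. By Assumption 4.1, the block $N_{IJ}$ has full rank unless $I=J=[k]$. With one or both borders attached, it always has full rank. In particular:

- **(P1)** Suppose $x$ has support $I$, $(N^\top x)_j=0$ for all $j\in J$, and $(I,J)\ne([k],[k])$. Then $|I|>|J|$.
- **(P2)** Suppose $|I|>|J|$, $y\in\mathbb C^J$, and all entries of $N_{IJ}y$ are equal. Then $y=0$.

In the projective space $\mathbb P^{2k-1}$ with coordinates $[x:y]$, define
$$X=\{y=0\},\qquad Y=\{x=0\},\qquad \mathcal E=\{[sp:s'q]\}.$$
Note that $X\cap Y=\emptyset$. Points of the line $\mathcal E$ outside $X\cup Y$ have no zero coordinate. Call $[x:y]$ *fixed* if the vector field (4.1) at $(x,y)$ is a multiple of $(x,y)$.

**Lemma B.1.** *Every fixed point with $r=0$ lies in $X\cup Y\cup\mathcal E$.*

*Proof.* Let $x,y$ have nonempty supports $I,J$. Being fixed means that $N_{IJ}y=\lambda\mathbf 1$ and $N_{IJ}^\top x=-\lambda\mathbf 1$ for some $\lambda$.

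If $\lambda\neq0$, then $r=0$ gives $\sum x_i=\sum y_j=0$. So $(y,-\lambda)$ and $(x,\lambda)$ are right and left null vectors of the doubly bordered block. A matrix of full rank cannot have both.

If $\lambda=0$, then $N_{IJ}$ has both a right and a left null vector. Hence $I=J=[k]$, and the point lies on $\mathcal E$. ∎

**Lemma B.2.** *Let $I\subsetneq[k]$ and $J\subseteq[k]$ be nonempty, and let $c_i\ne0$ for $i\in I$. Then all critical points of*
$$h(\xi)=\sum_{i\in I}c_i\exp\big((N_{IJ}\xi)_i\big),\qquad \xi\in\mathbb C^J,$$
*are isolated.*

*Proof.* We first show that $\operatorname{Re}\xi$ is bounded on the critical set. Take any sequence of critical points, and normalize the vectors $\big(c_i\exp((N_{IJ}\xi)_i)\big)_{i\in I}$ to unit length. Along a subsequence they converge to some $x^*\ne0$ with $N_{IJ}^\top x^*=0$.

By (P1), the support $I^*$ of $x^*$ has more than $|J|$ elements. Along the subsequence, the differences between entries of $N_{I^*J}\operatorname{Re}\xi$ stay bounded. By (P2), these differences are an injective linear function of $\operatorname{Re}\xi$. So $\operatorname{Re}\xi$ is bounded along a subsequence of every sequence, and hence on the whole critical set.

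The function $f=\exp(\sum_j\xi_j^2)$ has modulus $\exp(\|\operatorname{Re}\xi\|^2-\|\operatorname{Im}\xi\|^2)$. It therefore tends to zero at infinity on the critical set. On each irreducible component of that analytic set, $|f|$ attains a maximum. By the maximum principle, $f$ is a nonzero constant there. The component is then compact, so it is a point. ∎

Let $D$ be the derivation of $R=\mathbb C[x,y]$ defined by (4.1). It raises degrees by one. Call an ideal *stable* if $D$ maps it into itself. The next fact is due to Seidenberg (1967).

**Lemma B.3.** *A minimal prime $\mathfrak p$ over a stable ideal $\mathfrak a$ is stable.*

*Proof.* The map $f\mapsto\sum_n t^nD^nf/n!$ is a ring homomorphism from $R$ to the domain $(R/\mathfrak p)[[t]]$. Its kernel is a stable prime between $\mathfrak a$ and $\mathfrak p$, so it equals $\mathfrak p$. ∎

### B.2 Proof of Theorem 4.3

Call an irreducible projective variety *bad* if its ideal is stable, it lies in $\{r=0\}$, and it is not contained in $X\cup Y\cup\mathcal E$.

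Suppose the theorem fails. The homogeneous stable ideal $(r,Dr,D^2r,\dots)$ then vanishes at a point outside $X\cup Y\cup\mathcal E$. By Lemma B.3, a bad variety exists. Choose one, $Z$, of least dimension $d$.

A point with a stable ideal is fixed, so Lemma B.1 gives $d\ge1$. Let $I$ and $J$ index the coordinates $x_i$ and $y_j$ that do not vanish identically on $Z$. Both sets are nonempty.

**Roadmap.** Steps 1 and 2 locate the zeros of the coordinates on $Z$. Step 3 deduces that $Z$ is a curve. Step 4 constructs a meromorphic form on this curve whose residues have positive sum.

**Step 1: Coordinates vanish only on $X\cup Y$.** Fix $i\in I$. Since $x_i$ divides $Dx_i$, the ideal generated by $x_i$ and the ideal of $Z$ is stable. So each component of $Z\cap\{x_i=0\}$ has a stable ideal and dimension $d-1$.

By minimality, such a component is not bad. Since $\mathcal E\cap\{x_i=0\}\subseteq Y$, the component lies in $X$ or in $Y$. The same holds for the components of $Z\cap\{y_j=0\}$ with $j\in J$.

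**Step 2: No component of $Z\cap\{x_i=0\}$ lies in $X$.** Suppose that a component $Z'$ does. Let $I'\subseteq I\setminus\{i\}$ index the $x$-coordinates that do not vanish identically on $Z'$. Choose $i_0\in I'$ and work in the chart $x_{i_0}=1$. There $D$ induces a vector field $D_0$ on $Z$ with
$$D_0x_l=x_l\big((Ny)_l-(Ny)_{i_0}\big),\qquad D_0y_j=-y_j\big((N^\top x)_j+(Ny)_{i_0}\big).\tag{B.1}$$

Pass to the normalization of $Z$, and take a general point of a divisor lying over $Z'$. Both the normalization and the divisor are smooth at this point. We can choose a local analytic equation $s$ of the divisor such that
$$x_i=s^{e},\qquad y_j=s^{\nu_j}\cdot(\text{unit})\quad(j\in J),$$
with $e,\nu_j\ge1$. Put $\nu=\min_j\nu_j$ and $y=s^\nu\tilde y$. Then $\tilde y$ is holomorphic and nonzero at the point.

Because $Z'\subseteq X$, some $d-1$ of the functions $x_l$ with $l\in I'$ are algebraically independent on $Z'$. At a general point they are local coordinates on the divisor. Together with $s$, they are local coordinates on the normalization.

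By (B.1), $D_0$ maps each of these $x_l$ to a multiple of $s^\nu$. Applied to $x_i=s^e$, (B.1) gives
$$D_0s=\frac se\big((Ny)_i-(Ny)_{i_0}\big),$$
which is a multiple of $s^{\nu+1}$. Therefore $D_1=s^{-\nu}D_0$ is a holomorphic vector field tangent to $\{s=0\}$.

It follows that $D_1y_j/y_j$ is holomorphic for $j\in J$. So $D_0y_j/y_j$ vanishes on $\{s=0\}$, and (B.1) gives
$$(N^\top x)_j=0\quad\text{on }\{s=0\},\qquad j\in J.\tag{B.2}$$

Follow the integral curve of $D_1$ through our point for small complex time $t$. It stays in $\{s=0\}$, and it may be constant. Put $\xi(t)=\int_0^t\tilde y\in\mathbb C^J$. By (B.1), the vector $(x_l(t))_{l\in I'}$ is a nonzero multiple of
$$\big(x_l(0)\exp((N_{I'J}\xi(t))_l)\big)_{l\in I'} .$$
By (B.2), each $\xi(t)$ is a critical point of the function in Lemma B.2, taken with index sets $I',J$ and coefficients $c_l=x_l(0)\neq0$. But $\xi'(0)=\tilde y\ne0$, which contradicts that lemma.

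**Step 3: $Z$ is a curve.** Steps 1 and 2 and symmetry give
$$Z\cap\{x_i=0\}=Z\cap Y,\qquad Z\cap\{y_j=0\}=Z\cap X\qquad(i\in I,\ j\in J).\tag{B.3}$$
These two hyperplane sections are nonempty and disjoint. On a projective variety of dimension at least two, any two hyperplane sections meet. Hence $d=1$.

**Step 4: Counting residues.** Let $\mathcal C$ be the normalization of $Z$, a compact Riemann surface. By Lemma B.1, a general point of $Z$ is not fixed. So $Df\not\equiv0$ for every nonconstant rational function $f$ on $\mathcal C$, and $Df$ is homogeneous of degree one. Define meromorphic forms
$$\alpha_i=\frac{x_i}{Df}\,df,\qquad \beta_j=\frac{y_j}{Df}\,df .$$
By the chain rule they do not depend on $f$. From (4.1),
$$d\log(x_i/y_j)=(N\beta)_i+(N^\top\alpha)_j\qquad(i\in I,\ j\in J).\tag{B.4}$$
By (B.3), the left side has positive residue at every point over $Y$, and such points exist.

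Suppose first that $I=J=[k]$. Multiply (B.4) by $p_iq_j$ and sum. The right side becomes zero, while the left side has a positive residue. This is impossible, so $(I,J)\ne([k],[k])$. In particular $Z\cap\mathcal E\subseteq X\cup Y$.

We claim that $\beta$ is holomorphic at every point that is not over $Y$.

A point over neither $X$ nor $Y$ is not fixed, by Lemma B.1. Some affine coordinate $f$ therefore has $Df\ne0$ there, and the definition shows that $\beta$ is holomorphic.

At a point over $X$, every $x_i$ with $i\in I$ is nonzero, by (B.3). Suppose that the vector $\beta$ has a pole of order $e\ge1$, with leading coefficient $y^*\ne0$. The forms $\alpha_i=(x_i/y_j)\beta_j$, $i\in I$, then have poles of a common order greater than $e$. Their leading coefficients form a vector $x^*$ with support $I$. The left side of (B.4) has at most a simple pole, so $N_{IJ}^\top x^*=0$. By (P1), $|I|>|J|$.

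On the other hand, $(N\beta)_i-(N\beta)_{i'}=d\log(x_i/x_{i'})$ is holomorphic at this point for all $i,i'\in I$. So the entries of $N_{IJ}y^*$ are equal, which contradicts (P2). This proves the claim.

By symmetry, $\alpha$ is holomorphic at every point over $Y$. Fix $i\in I$. The form $(N\beta)_i$ has poles only over $Y$, and by (B.4) its residue at each such point is positive. This contradicts the residue theorem. ∎

## Appendix C. Proofs for the Convergence Results

### C.1 Proof of Theorem 4.2

Define on $\mathcal K$
$$L(z)=\sum_{i:\,p_i>0} vp_i\log\frac{vp_i}{u_i}+\sum_{j:\,q_j>0} v'q_j\log\frac{v'q_j}{w_j}.$$
This is the relative entropy of two vectors of total mass $c$, so $L:\mathcal K\to[0,\infty]$ is continuous. Where $L$ is finite, (2.2) gives $\dot L=-G$, with
$$G=\frac{v\,p^\top Ay}{a}+\frac{v'x^\top Bq}{b}-c=\frac{c\,g^2}{ab}+\frac{v\ell_1}{a}+\frac{v'\ell_2}{b}\ge0 .\tag{C.1}$$
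This extends (3.1) to equilibria of any support.

**Step 1: $L(z_t)$ has a finite limit.** Let $h_i=(U_{t+1,i}-U_{t,i})/U_{t,i}$, and define $h'_j$ in the same way from $W$. Using $\log(1+h)\ge h-h^2/2$ for $h\ge0$, we obtain
$$L(z_{t+1})-L(z_t)\le\frac c{T_t}-v\sum_ip_ih_i-v'\sum_jq_jh'_j+\epsilon_{t+1},$$
where $\epsilon_{t+1}=\frac c2\big(\sum_i h_i^2+\sum_j h_j'^2\big)$. We have
$$\mathbb E[h_i\mid\mathcal F_t]=\frac{(Ay_t)_i}{T_ta_t},\qquad \mathbb E[h'_j\mid\mathcal F_t]=\frac{(B^\top x_t)_j}{T_tb_t}.$$
So the first three terms on the right have conditional mean $-G(z_t)/T_t\le0$.

When the row player uses action $i$ for the $l$-th time, $h_i\le c/(U_{0,i}+(l-1)\kappa)$. In all other rounds $h_i=0$. The analogous bound holds for the column player. Hence $\sum_t\epsilon_t$ is bounded by a deterministic constant.

Thus $L(z_t)-\sum_{l\le t}\epsilon_l$ is a supermartingale that is bounded below. It follows that $L(z_t)$ converges almost surely to a finite limit.

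**Step 2: The limit set is one point.** By Step 1, $L$ is finite and constant on $\Lambda$. By Lemma A.2, $\Lambda$ is invariant, so $G=0$ on it. By (C.1), $g=\ell_1=\ell_2=0$ on $\Lambda$.

Actions outside the equilibrium supports are strictly inferior, so $\ell_1=\ell_2=0$ forces them to have zero weight. Finiteness of $L$ gives all other actions positive weight.

Along an orbit in $\Lambda$ we have $g\equiv0$, and hence $r\equiv0$ by (2.3). On the supports, (2.2) reduces to (4.1) for $(u,w)$, with time rescaled by $vv'$. Theorem 4.3 gives $(u,w)=(vp,v'q)$. Therefore $z_t\to(vp,v'q)$ and $(x_t,y_t)\to(p,q)$. ∎

### C.2 Proof of Theorem 4.5

Put $\bar\phi=\phi/\phi(0)$ and $\bar\psi=\psi/\psi(0)$, and let
$$H=\frac1{\phi(0)}\sum_{p_i>0}p_i\log\frac{p_i}{x_i}+\frac1{\psi(0)}\sum_{q_j>0}q_j\log\frac{q_j}{y_j}.$$
Along (4.2),
$$\dot H=-r\big(\bar\psi(r)-\bar\phi(r)\big)-\bar\phi(r)\ell_1-\bar\psi(r)\ell_2 .$$
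Since $\phi/\psi$ is strictly decreasing, $r(\bar\psi-\bar\phi)>0$ for $r\ne0$. So $H$ is nonincreasing. It is nonnegative, has compact sublevel sets and vanishes only at $(p,q)$, which proves stability.

By LaSalle's principle, every limiting orbit has $r=\ell_1=\ell_2=0$ and finite $H$. As in C.1, its supports are exactly those of $p$ and $q$. On such an orbit, $(\psi(0)x,\phi(0)y)$ solves (4.1). Theorem 4.3 gives $(x,y)=(p,q)$. ∎

## Appendix D. Rock–Paper–Scissors: The Exceptional Regime (Theorem 4.4)

**Roadmap.** We show that the plane $u=w$ attracts nearby states along its small closed orbits. We then show that the random process can reach such an orbit and stay close to it.

**Step 1: Coordinates.** Here $v=v'=1$ and $M^\top=-M$. Put $m=(u+w)/2$, $\Delta=u-w$ and $\sigma=\sum_j\Delta_j=2g$. Writing $\circ$ for the entrywise product, (2.2) gives
$$\dot m=m\circ Mm+O(\|\Delta\|^2),\qquad \dot\Delta=\Delta\circ Mm-m\circ M\Delta-\sigma m+O(\|\Delta\|^2).$$
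Let $\zeta=e^{2\pi \mathrm i/3}$ and $\omega=\lambda/\sqrt3$. Define $\mu,\delta\in\mathbb C$ by
$$m_j=\tfrac13(1+\mu\zeta^j+\bar\mu\zeta^{-j}),\qquad \Delta_j=\tfrac13(\sigma+\delta\zeta^j+\bar\delta\zeta^{-j}),$$
and put $\chi=\chi_1+\mathrm i\chi_2=\bar\mu\delta$.

The vector $(\zeta^j)_j$ is an eigenvector of $M$ with eigenvalue $3\mathrm i\omega$. Up to errors $O(\|\Delta\|^2)$, we obtain
$$\dot\mu=\mathrm i\omega(\mu-\bar\mu^2),\qquad \dot\sigma=-\sigma+4\omega\chi_2,\qquad \dot\delta=-\mathrm i\omega\delta+(\mathrm i\omega-1)\mu\sigma .$$
Consequently,
$$\frac{d}{dt}|\delta|^2=2\sigma(\omega\chi_2-\chi_1)+O(\|\Delta\|^3),$$
$$\dot\chi=-2\mathrm i\omega\chi+O\big(|\mu|(|\sigma|+|\chi|)+\|\Delta\|^2\big).$$

**Step 2: A transverse Lyapunov function.** For $\theta>0$ set
$$V=|\delta|^2+\tfrac12(\sigma-2\chi_1)^2-\tfrac14\sigma^2-\theta(\sigma-\chi_1)\chi_2 .$$
The equations of Step 1 give
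$$\dot V=-\tfrac12\sigma^2-2\theta\omega|\chi|^2+\theta\sigma(\chi_2+2\omega\chi_1)+O\big(|\mu|(\sigma^2+|\chi|^2)+\|\Delta\|^3\big).$$
Fix $\theta$ so small that the first three terms form a negative definite quadratic form in $(\sigma,\chi_1,\chi_2)$.

At $\mu=0$ we have $V=|\delta|^2+\sigma^2/4$. So there is $\epsilon_0>0$ such that, for $|\mu|\le\epsilon_0$, $V$ is a positive definite quadratic form in $\Delta$ and
$$\dot V\le-c_1\big(\sigma^2+|\mu|^2|\delta|^2\big)+C_1\|\Delta\|^3,\qquad c_1>0.\tag{D.1}$$

**Step 3: A stable closed orbit.** Let $P=27m_1m_2m_3$. Since $\mathbf 1^\top M=0$, we have $\dot P=O(\|\Delta\|^2)$. Choose $P_0<1$ so close to $1$ that $0<|\mu|<\epsilon_0$ on the closed orbit
$$\Gamma=\{\Delta=0,\ P=P_0\}.$$
On $\Gamma$ we have $\dot x=m\circ Mm\neq0$. By (D.1), there are a compact neighborhood $\mathcal N$ of $\Gamma$ and constants $\gamma,C_2>0$ such that, on $\mathcal N$,
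$$\dot x\ne0,\qquad \dot V\le-2\gamma V,\qquad |\dot P|\le C_2\sqrt V .$$

The function $\Psi_0=|P-P_0|+(C_2/\gamma)\sqrt V$ is therefore nonincreasing along orbits in $\mathcal N$. It vanishes exactly on $\Gamma$. It is Lipschitz, because $\sqrt V$ is a Euclidean norm of $\Delta$ that depends smoothly on $\mu$.

Choose $\rho>0$ smaller than the minimum of $\Psi_0$ on $\partial\mathcal N$. Define $\Psi=\min(\Psi_0,\rho)$ on $\mathcal N$ and $\Psi=\rho$ elsewhere. Then $\Psi$ is Lipschitz on $\mathcal K$ and nonincreasing along every orbit.

**Step 4: Trapping the random process.** Fix $(m,m)\in\Gamma$. Consider a history of length $t$ in which the two players always choose the same action, and action $j$ is chosen $m_jt+O(1)$ times. This history has positive probability. Every payoff in it equals $1$, so it gives $z_t=(m,m)+O(1/t)$. In particular $\Psi(z_t)\le\rho/4$ for large $t$.

Put $t_l=2^lt$. Since $\Psi$ does not increase along the flow,
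$$\sup_l\Psi(z_{t_l})\le\Psi(z_t)+\operatorname{Lip}(\Psi)\sum_{l\ge0}\big\|z_{t_{l+1}}-\Phi_{\tau_{t_l}}(z_{t_l})\big\| .$$
By Lemma A.2(ii), the sum has conditional expectation $O(t^{-1/2})$. Take $t$ large and condition on the history above. By Markov's inequality, with probability at least $1/2$ we have $\Psi(z_{t_l})\le\rho/2$ for all $l$.

So with positive probability the limit set $\Lambda$ meets $\mathcal N$. If $x_t$ converged on this event, then $x$ would be constant on the invariant set $\Lambda$. This contradicts $\dot x\ne0$ on $\mathcal N$. ∎
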